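# Regularity of the Inverse Transform and Unit Stratified Sampling from Quasi-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the multi-dimensional inverse transform (the Knothe–Rosenblatt map) of every quasi-concave density with finite variance is regular in mean square. In each coordinate direction, its modulus of continuity is controlled by the tail of the distribution alone, with a constant independent of the dimension. This yields the exact worst-case rates of unit stratified sampling for Lipschitz integrands in each dimension $k\ge2$, for the bounded, the log-concave and the polynomially tailed members of the class. For log-concave densities we also treat probabilities of convex sets and multi-stage problems with Lipschitz costs and deterministic constraints. An example shows that a previously published rate fails for general dependent coordinates.

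**Keywords:** Stochastic programming, stratified sampling, Knothe–Rosenblatt map, log-concavity, scenario trees.

**JEL classification:** C44
**AMS classification:** 90C15, 65C05, 49Q22

## 1. Introduction

A random vector in $\mathbb R^k$ can be generated from $k$ uniform numbers by inverting its conditional distribution functions one after another [12, 19]. Following Dupač [8], Šmíd [20] proposed to divide the unit cube into $n$ equal cubes, to draw one point from each, and to use the transformed points as scenarios of a stochastic program. He called the method *unit stratified sampling* (USS). Its strata are equiprobable, and they need not be designed anew for each distribution.

The rate stated in [20] improves on Monte Carlo only for bounded supports. Moreover, we show below that it fails for dependent coordinates. A small change of one uniform number alters all the later conditional distributions, and these changes may amplify each other.

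Earlier work controls this effect by additional regularity. The quasi-Monte Carlo results of [10, 2] impose Lipschitz or derivative conditions on the transform or on the density. The dimension-free Sobolev estimates of [13, 14] concern uniformly log-concave targets. Standard error bounds for scenario trees assume that the conditional distributions are Lipschitz in the past, and they multiply the resulting constants over the stages (see [15], and [16] for recent work on trees). Variance reduction by quantization [6, 7] avoids the transform and attains the optimal rate $n^{-1/2-1/k}$ of [1], but its partition is built for the given distribution and ignores the order in which information arrives.

We show that concavity can replace these assumptions. Our main result, Theorem 3, holds for every quasi-concave density. This is the class underlying the convexity theory of probabilistic constraints [17]. It contains the non-degenerate normal and Student distributions and the uniform distributions on convex bodies. No smoothness or strict concavity is required.

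For Lipschitz integrands and fixed $k\ge2$, we deduce that the worst-case error of USS has exact order

- $n^{-\frac12-\frac1{2k}}$ over quasi-concave densities supported in a given ball,
- $n^{-\frac12-\frac1{2k}}\log n$ over log-concave densities with a given bound on the variance,
- $n^{-\frac12-\frac1k(\frac12-\frac1p)}$ over quasi-concave densities with a given tail bound of order $p>2$.

For log-concave densities we obtain more. USS estimates the probability of any convex set at the rate $n^{-1/2-1/(2k)}$, up to logarithms. One fixed non-uniform grid gives the rate $n^{-1/2-1/k}$ for Lipschitz integrands. The same grid gives scenario trees with error $O(n^{-1/k})$ for Lipschitz costs and deterministic constraints, with a constant polynomial in the horizon. The last two rates lose a logarithm if the support is unbounded.

The proof starts from Knothe's idea [12] of averaging two triangular maps. Comparing a transport map with its own translate is an idea of Kolesnikov [13], and second moments were used to study the stability of the Brunn–Minkowski inequality in [9]. Our step is to observe that the average of the inverse transform and its translate produces a measure which lies below the target distribution and has almost full mass. It therefore has almost the same second moment, and the parallelogram law forces the two maps to be close.

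## 2. Unit stratified sampling - general densities

Throughout, $X=(X_1,\dots,X_k)$ has a density $f:\mathbb R^k\to[0,\infty)$ and a finite second moment. Lipschitz constants refer to the Euclidean norm $|\cdot|$, and $|B|$ is the volume of a set $B$. The symbol $c$ stands for positive absolute constants and $c_k$ for constants depending only on $k$. Their values may change from line to line.

Put $f_k=f$ and $f_{j-1}=\int f_j\,dx_j$. Let $F_j(\cdot\,|x_1,\dots,x_{j-1})$ be the distribution function with density $f_j/f_{j-1}$; if the denominator is $0$ or $\infty$, use the uniform density on $(0,1)$. The *inverse transform* $t:(0,1)^k\to\mathbb R^k$ is given by
$$t_j(u)=F_j^{-1}\big(u_j\,|\,t_1(u),\dots,t_{j-1}(u)\big).$$
It is Borel and maps a uniform vector $U$ to a copy of $X$ ([20], Proposition 6), so we take $X=t(U)$. As each $F_j$ is continuous in its first argument,
$$F_j\big(t_j(u)\,|\,t_1(u),\dots,t_{j-1}(u)\big)=u_j. \tag{1}$$

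A *grid* is a partition of $(0,1)$ into $m\ge2$ intervals. Their products are $n=m^k$ *boxes*. We cut each box $B$ into $\lceil n|B|\rceil$ congruent *cells*, so that there are at most $2n$ cells, each of volume at most $1/n$. With independent points $U_H$ uniform in the cells $H$, put
$$C_n(g)=\sum_H|H|\,g(t(U_H)).$$
This is an unbiased estimate of $\mathbb Eg(X)$. For the *uniform grid*, whose intervals have length $1/m$, the cells are the boxes and $C_n$ is the USS estimate of [20].

Let $\mathcal G$ be the $\sigma$-algebra generated by the box containing $U$. For a square integrable, possibly vector valued $h$, denote
$$V(h)=\mathbb E\big|h(U)-\mathbb E[h(U)|\mathcal G]\big|^2 .$$
Put $Y=\mathbb E[X|\mathcal G]$ and call $d=(\mathbb E|X-Y|^2)^{1/2}=V(t)^{1/2}$ the *distortion* of the grid. Since the cells refine the boxes,
$$\operatorname{var}C_n(g)\le V(g\circ t)/n, \tag{2}$$
with equality for the uniform grid. If $g$ is $K$-Lipschitz, then
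$$V(g\circ t)\le\mathbb E(g(X)-g(Y))^2\le K^2d^2. \tag{3}$$

**Lemma 1 (reduction to shifts).** *With $I$ running over the intervals of the grid and $e_j$ denoting the unit vectors,*
$$V(h)\le\sum_{j=1}^k\sum_I\frac1{|I|}\int_0^{|I|}\int_{\{u:\ u_j,\,u_j+s\in I\}}|h(u+se_j)-h(u)|^2\,du\,ds .$$

*Proof.* Given $\mathcal G$, the coordinates of $U$ are independent. The Efron–Stein inequality [21] gives $V(h)\le\frac12\sum_j\mathbb E|h(U)-h(U^{(j)})|^2$, where $U^{(j)}$ arises by redrawing $U_j$ within its interval. The old and the new coordinate have joint density $1/|I|$ on $I\times I$. By symmetry, restricting to the case where the new one is larger absorbs the factor $\frac12$. □

Theorem 8 of [20] asserts the rate $O_P(n^{-1/2-1/k})$ whenever the derivatives of the conditional quantile functions are bounded. This condition does not imply any polynomial gain over Monte Carlo.

**Proposition 2 (counterexample).** *There is a continuous density on $[0,1]^2$ with values in $[\frac12,\frac32]$, whose conditional quantile functions have derivatives at most $2$, such that the USS error for $g(x)=x_2$ is not $O_P(n^{-1/2-\delta})$ for any $\delta>0$.*

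*Proof.* Take
$$f(x)=1+\theta(x_1)(2x_2-1),\qquad\theta(z)=\frac14\sum_{l\ge1}l^{-2}\cos(2\pi2^lz).$$
Then $|\theta|\le\frac12$, $X_1$ is uniform, and the conditional densities of $X_2$ are continuous and at least $\frac12$. Also $\int_0^1t_2(u)\,du_2=\frac12+\theta(u_1)/6$.

Let $m=2^q$, and let $\bar\theta$ be the average of $\theta$ on each grid interval. Conditioning additionally on $U_2$ and then using Jensen's inequality in $u_2$, we get $V(t_2)\ge\frac1{36}\int_0^1(\theta-\bar\theta)^2$. The function $\cos(2\pi2^qz)$ is orthogonal to $\bar\theta$, so the integral is at least $1/(32q^4)$. Hence
$$\operatorname{var}C_n(g)\ge\frac1{1152\,nq^4},\qquad n=4^q .$$
The variable $nC_n(g)$ is a sum of independent terms bounded by one, and its variance tends to infinity. By Lindeberg's theorem, the standardized error is asymptotically standard normal, which proves the claim. □

The gap in [20] is in its inequality (13). There the mean of a coordinate of $t$ is replaced by a quantity that still depends on the preceding uniform numbers.

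## 3. Quasi-concave case

We call the distribution of $X$, or its density, *quasi-concave* if $f^{-1/k}:\mathbb R^k\to(0,\infty]$ is convex. By Borell's theorem [5], these are exactly the absolutely continuous distributions $P$ with $P(\lambda A+(1-\lambda)B)\ge\min\{P(A),P(B)\}$. Every log-concave density belongs to the class.

### 3.1. Regularity of the inverse transform

For a convex $\varphi:\mathbb R^k\to[0,\infty)$ with $\mathbb E\varphi(X)<\infty$, denote
$$\Gamma_\varphi(x,y)=\frac{\varphi(x)+\varphi(y)}2-\varphi\Big(\frac{x+y}2\Big),\qquad \omega_\varphi(\varepsilon)=\inf_{\lambda\ge0}\big\{\lambda\varepsilon+\mathbb E(\varphi(X)-\lambda)_+\big\}.$$
The function $\omega_\varphi$ is concave and non-decreasing. For $\varepsilon\le1$, it is the integral of the quantile function of $\varphi(X)$ over $(1-\varepsilon,1)$, that is, $\varepsilon$ times a conditional value at risk [18]. Further, let
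$$Q_j(a,s)=\{u\in(0,1)^k:\ a<u_j<1-a-s\}.$$

**Theorem 3 (regularity).** *Let $s>0$. Assume either that $f$ is quasi-concave and $a=0$, or that $f$ is log-concave and $a\ge0$. Then, for each $j$ and each $\varphi$ as above,*
$$\int_{Q_j(a,s)}\Gamma_\varphi\big(t(u),t(u+se_j)\big)\,du\le\omega_\varphi\Big(\frac{s^2}{s+2a}\Big). \tag{4}$$
*In particular, if $x_0\in\mathbb R^k$ and $\omega$ denotes $\omega_\varphi$ for $\varphi(x)=|x-x_0|^2$, then*
$$\int_{Q_j(a,s)}|t(u+se_j)-t(u)|^2\,du\le4\,\omega\Big(\frac{s^2}{s+2a}\Big). \tag{5}$$

**Remark 4.** We shall refer to three cases.

**(A)** If $|X-x_0|\le R$, then $\omega(\varepsilon)\le R^2\varepsilon$.

**(B)** If $f$ is log-concave and $\mathbb E|X-x_0|^2\le\sigma^2$, then $\omega(\varepsilon)\le c\sigma^2\varepsilon\log^2(e+1/\varepsilon)$.

**(C)** If $p>2$ and $\mathbb P[|X-x_0|>\lambda]\le(R/\lambda)^p$ for all $\lambda>0$, then $\omega(\varepsilon)\le\frac p{p-2}R^2\varepsilon^{1-2/p}$.

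Each bound follows by integrating the quantile function. In (B) we use Borell's lemma [4], by which $\mathbb P[|X-x_0|>\lambda\sigma]\le ce^{-\lambda/c}$.

The proof of the Theorem needs two known facts on Jacobians (cf. [3]). We verify them to make clear that no smoothness is involved. Call a Borel map $S$ from an open box to $\mathbb R^k$ *triangular* if each $S_i$ depends only on $u_1,\dots,u_i$ and is non-decreasing in $u_i$. The derivatives $\partial_iS_i$ then exist almost everywhere, and we put $J_S=\prod_i\partial_iS_i$.

**Lemma 5.** *(i) If $S$ is triangular and $\psi\ge0$ is Borel, then $\int\psi(S(u))J_S(u)\,du\le\int_{\mathbb R^k}\psi(x)\,dx$.*

*(ii) $f(t(u))J_t(u)=1$ almost everywhere.*

*Proof (Lemma 5).* (i) Let $q$ be a non-decreasing function of one variable. The preimage of $[y,y']$ is an interval over which $q'$ integrates to at most $y'-y$. Hence the image of $q'(z)\,dz$ under $q$ is dominated by the Lebesgue measure. Apply this in $u_k$, on which $S_1,\dots,S_{k-1}$ do not depend, then in $u_{k-1}$, and so on.

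(ii) Fix $u_1,\dots,u_{i-1}$. The derivative of $F_i$ equals the conditional density outside a null set, and $t_i(u)$ avoids this set for almost every $u_i$. So we may differentiate (1) in $u_i$ almost everywhere. Since $0<f_{i-1}(X_1,\dots,X_{i-1})<\infty$ almost surely, we get
$$\frac{f_i(t_1,\dots,t_i)}{f_{i-1}(t_1,\dots,t_{i-1})}\,\partial_it_i=1\quad\text{a.e.}$$
Multiplying over $i$ gives (ii). □

*Proof (Theorem 3).* We may assume $2a+s<1$, as otherwise $Q_j(a,s)$ is empty.

*(i) Two copies of the transform.* Put $b=a+s/2$, $\tau=s/(2b)\in(0,1]$ and, for $0<z<1$,
$$\alpha(z)=z-\tau\min\{z,b,1-z\},\qquad\beta(z)=z+\tau\min\{z,b,1-z\},\qquad w=\alpha'\beta'.$$
On $(b,1-b)$ we have $\alpha(z)=z-s/2$, $\beta(z)=z+s/2$ and $w=1$. Elsewhere $w=1-\tau^2$. Therefore
$$\int_0^1w=1-\varepsilon,\qquad\varepsilon=2b\tau^2=\frac{s^2}{s+2a}.$$

Let $I=(0,1)$ if $a>0$. Let $I=(b,1-b)$ if $a=0$, in which case $w$ vanishes outside $I$. In both cases, $\alpha$ and $\beta$ are increasing bi-Lipschitz maps of $I$ into $(0,1)$.

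On the box $Q=\{u\in(0,1)^k:u_j\in I\}$, define $S(u)$ and $S^*(u)$ as the values of $t$ after $u_j$ is replaced by $\alpha(u_j)$ and by $\beta(u_j)$, respectively. These maps and their average $M=(S+S^*)/2$ are triangular. By Lemma 5 (ii),
$$f(S)J_S=\alpha'(u_j),\qquad f(S^*)J_{S^*}=\beta'(u_j)\quad\text{a.e. on }Q. \tag{6}$$

*(ii) The midpoints.* We claim that $f(M)J_M\ge w(u_j)$ almost everywhere on $Q$.

If $f$ is log-concave, then $f(M)\ge\sqrt{f(S)f(S^*)}$. The inequality of arithmetic and geometric means, applied to each factor of $J_M$, gives $J_M\ge\sqrt{J_SJ_{S^*}}$. So $f(M)J_M\ge\sqrt w\ge w$ by (6).

If $f$ is quasi-concave and $a=0$, then $\alpha'=\beta'=w=1$ on $I$, and
$$f(M)^{-1/k}\le\frac{f(S)^{-1/k}+f(S^*)^{-1/k}}2\overset{(6)}=\frac{J_S^{1/k}+J_{S^*}^{1/k}}2\le J_M^{1/k},$$
because the geometric mean of $k$ non-negative numbers is a concave function of them. This proves the claim.

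Lemma 5 (i), applied to $\psi f$, now gives
$$\int_Q\psi(M)\,w(u_j)\,du\le\mathbb E\psi(X)$$
for every Borel $\psi\ge0$. Take $\psi=(\lambda-\varphi)_+$ with $\lambda\ge0$. Since $\varphi\ge\lambda-\psi$,
$$\int_Q\varphi(M)\,w(u_j)\,du\ge\lambda(1-\varepsilon)-\mathbb E(\lambda-\varphi(X))_+=\mathbb E\varphi(X)-\lambda\varepsilon-\mathbb E(\varphi(X)-\lambda)_+ .$$
Optimizing over $\lambda$, we obtain
$$\int_Q\varphi(M)\,w(u_j)\,du\ge\mathbb E\varphi(X)-\omega_\varphi(\varepsilon). \tag{7}$$

*(iii) The endpoints.* The image of $w(z)\,dz$ under $\alpha$ has density
$$1+\tau\ \text{ on }(0,a),\qquad1\ \text{ on }(a,1-a-s),\qquad1-\tau\ \text{ on }(1-a-s,1).$$
Its image under $\beta$ has density
$$1-\tau\ \text{ on }(0,a+s),\qquad1\ \text{ on }(a+s,1-a),\qquad1+\tau\ \text{ on }(1-a,1).$$
The sum of these densities never exceeds $2$. As $\varphi\ge0$, it follows that
$$\int_Q\frac{\varphi(S)+\varphi(S^*)}2\,w(u_j)\,du\le\int_{(0,1)^k}\varphi(t(u))\,du=\mathbb E\varphi(X). \tag{8}$$

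*(iv) Conclusion.* Subtracting (7) from (8) gives $\int_Q\Gamma_\varphi(S,S^*)\,w(u_j)\,du\le\omega_\varphi(\varepsilon)$. The integrand is non-negative, and its integral over $b<u_j<1-b$ is the left side of (4). Finally, $\Gamma_\varphi(x,y)=|x-y|^2/4$ for $\varphi(x)=|x-x_0|^2$, which gives (5). □

For bounded supports we get a Sobolev estimate independent of the dimension. Let $\Phi$ be the standard normal distribution function.

**Corollary 6 (Sobolev regularity).** *Let $f$ be log-concave and $|X-x_0|\le R$. Then $t$ has weak first derivatives and*
$$\int_{\{a<u_j<1-a\}}|\partial_jt|^2\,du\le\frac{2R^2}a,\qquad0<a<\tfrac12 .$$
*The triangular map $T(z)=t(\Phi(z_1),\dots,\Phi(z_k))$, which sends a standard normal vector $Z$ to a copy of $X$, satisfies $\mathbb E|\partial_jT(Z)|^2\le4R^2$ for each $j$.*

*Proof.* By (5), the difference quotients of $t$ in the direction $e_j$ have squared $L^2$ norm at most $2R^2/a$ on $Q_j(a,s)$. Taking a weak limit as $s\to0$ gives the first assertion.

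Put $\rho=(\Phi'\circ\Phi^{-1})^2$. This function is symmetric about $\frac12$ and increases from $0$ on $(0,\frac12)$. By Fubini's theorem,
$$\mathbb E|\partial_jT(Z)|^2=\int|\partial_jt|^2\rho(u_j)\,du\le\int_0^{1/2}\frac{2R^2}a\rho'(a)\,da=4R^2\int_{-\infty}^0\frac{|z|\,\Phi'(z)^2}{\Phi(z)}\,dz .$$
The Mills ratio bound $\Phi'(z)/\Phi(z)\le1+|z|$ shows that the last integral is at most $\frac12+(2\pi)^{-1/2}<1$. □

### 3.2. Convergence rate of the USS estimate

**Theorem 7 (convergence rate).** *Let $f$ be quasi-concave and let $g$ be $K$-Lipschitz. For the uniform grid,*
$$d^2\le4k\,\omega\Big(\frac1{2m}\Big),\qquad\operatorname{var}C_n(g)\le\frac{4kK^2}n\,\omega\Big(\frac1{2m}\Big).$$
*In the cases (A), (B) and (C), respectively, the root mean square error is thus at most*
$$\sqrt{2k}\,KR\,n^{-\frac12-\frac1{2k}},\qquad c\sqrt k\,K\sigma\,n^{-\frac12-\frac1{2k}}\log m,\qquad2\sqrt{\tfrac{kp}{p-2}}\,KR\,n^{-\frac12-\frac1k(\frac12-\frac1p)}.$$

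*Proof.* Lemma 1 and (5) with $a=0$ give $d^2\le4km\int_0^{1/m}\omega(s)\,ds$. By concavity of $\omega$, this is at most $4k\,\omega(1/(2m))$. The rest follows from (2), (3) and Remark 4. □

**Proposition 8 (exactness).** *For each fixed $k\ge2$, the three rates of Theorem 7 are attained, up to factors independent of $n$, in the worst case over the respective classes of quasi-concave densities.*

*Proof.* By scaling, one value of $R$ or $\sigma$ suffices. As (2) is an equality, we need lower bounds on $V(g\circ t)$. In (A) and (B) we use $g(x)=x_2$ and a planar distribution depending on $m$. Appending $k-2$ independent coordinates, uniform on $(0,1/k)$, preserves log-concavity and does not change $V(t_2)$. We bound $V(t_2)$ from below by conditioning additionally on $U_2$ and keeping only one interval of $u_1$.

*Ad (A).* Let $X$ be uniform on
$$\{x:\ 0\le x_1\le1,\ 0\le x_2\le\min(1,(m+1)x_1/2)\}.$$
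The triangular part of this trapezoid has probability $1/m$, and $t_2(u)=u_2\sqrt{mu_1}$ for $u_1<1/m$. The square root of a uniform variable has variance $1/18$, and $\mathbb EU_2^2=1/3$. Hence $V(t_2)\ge1/(54m)$, while (A) holds with $R=1$.

*Ad (B).* For $\lambda\ge1$, let $f$ be proportional to $e^{-x_1}$ on the triangle with vertices $(0,0)$, $(\lambda,\lambda)$ and $(\lambda+1,0)$. The normalizing integral $N_\lambda$ lies in $[1-2/e,1]$. So $\mathbb E|X|^2\le12/N_\lambda$, and (B) holds with $\sigma=7$.

We have $\mathbb P[X_1>\lambda]=\lambda e^{-\lambda-1}/N_\lambda$. This exceeds $1/3$ at $\lambda=1$ and tends to zero. For $m\ge3$, choose $\lambda$ making it equal to $1/m$. Then $\lambda\ge\max\{1,\log m-1\}\ge\frac12\log m$.

On the event $U_1>1-1/m$ we have $X_2=\lambda U_2(1-\zeta)$, where $\zeta=X_1-\lambda$. The conditional density of $\zeta$ is proportional to $(1-z)e^{-z}$ on $(0,1)$, whatever $\lambda$ is. Hence $V(t_2)\ge c\lambda^2/m\ge c(\log m)^2/m$.

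*Ad (C).* Take the Student-type density proportional to $(1+|x|^2)^{-(k+p)/2}$ and $g(x)=x_1$. This density is quasi-concave and satisfies (C). The density of $X_1$ is proportional to $(1+x_1^2)^{-(1+p)/2}$, so its upper $1/m$-quantile $\lambda_m$ is asymptotically a multiple of $m^{1/p}$. Given $X_1>\lambda_m$, the ratio $X_1/\lambda_m$ converges, with its first two moments, to a Pareto variable. Thus $V(t_1)$ is at least a constant times $m^{2/p-1}$. □

### 3.3. Graded grid

For log-concave densities, (5) improves as $a$ grows, which suggests using shorter intervals near $0$ and $1$. For even $m$, the *graded grid* has the endpoints
$$a_i=4(i/m)^3\quad\text{and}\quad1-a_i,\qquad0\le i\le m/2 .$$
It does not depend on the distribution.

**Theorem 9 (optimal rate).** *Let $f$ be log-concave. The distortion of the graded grid satisfies*
$$d\le\frac{c\sqrt k\,R}m\ \text{ in case (A)},\qquad d\le\frac{c\sqrt k\,\sigma\log m}m\ \text{ in case (B)}.$$
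*For $K$-Lipschitz $g$, the root mean square error of $C_n(g)$ is therefore at most $c\sqrt k\,KR\,n^{-\frac12-\frac1k}$ and $c\sqrt k\,K\sigma\,n^{-\frac12-\frac1k}\log m$, respectively.*

*Proof.* Fix $j$ in Lemma 1 with $h=t$. By (5) with $a=0$, the two outer intervals contribute at most $4\omega(4/m^3)$.

For $l\ge0$ with $2^l<m/2$, consider the intervals $(a_i,a_{i+1})$ with $2^l\le i<2^{l+1}$, together with their mirror images. Their lengths lie between $\ell=12\cdot4^l/m^3$ and $4\ell$, and they are contained in $[a,1-a]$ for $a=4\cdot8^l/m^3$. By (5), they jointly contribute at most
$$\frac1\ell\int_0^{4\ell}4\,\omega\Big(\frac{s^2}{2a}\Big)ds\le16\,\omega\Big(\frac{288\cdot2^l}{m^3}\Big).$$
The arguments of $\omega$ are at least $4/m^3$ and their sum is at most $c/m^2$. It remains to sum over $j$ and to use Remark 4, (2) and (3). □

Already for the uniform distribution on a cube, no randomized method using $O(n)$ values of a Lipschitz integrand has worst-case error of smaller order than $n^{-1/2-1/k}$ [1].

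### 3.4. Probabilities of convex sets

Probabilistic constraints lead to discontinuous integrands. These can be handled by a different choice of $\varphi$ in (4).

**Theorem 10 (probabilities).** *For every log-concave $f$ and every convex Borel set $A$, the USS estimate of $\mathbb P[X\in A]$ satisfies*
$$\operatorname{var}C_n(1_A)\le c_k\,n^{-1-\frac1k}(\log n)^{3/2}.$$

Only the logarithm can be improved, since the uniform distribution on the cube and $A=\{x_1<1/(2m)\}$ give the variance $n^{-1-1/k}/4$. Say that $A$ *separates* two points if it contains exactly one of them. We first estimate how often this happens away from the ends of the unit interval.

**Lemma 11.** *Under the assumptions of Theorem 10, let $0<s\le\frac14$. The set of $u\in Q_1(\frac14,s)$ for which $A$ separates $t(u)$ and $t(u+se_1)$ has volume at most $c_ks\sqrt{\log(e/s)}$.*

*Proof (Lemma 11).* We may assume $0<\mathbb P[X\in A]<1$. Let $\Lambda$ be an affine map such that $\Lambda X$ has mean zero and identity covariance. The density of $\Lambda X$, like every log-concave density so normalized, is at most $c_ke^{-|y|/c_k}$ (see [11]).

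Let $\delta(x)$ be the signed distance of $\Lambda x$ from the boundary of $\Lambda A$, negative inside. The function $\delta$ is convex. Within any ball, the boundary of a convex set has no more area than the sphere bounding that ball. The density bound and the coarea formula therefore give
$$\mathbb P[|\delta(X)|<\eta]\le c_k\eta,\qquad\eta>0. \tag{9}$$

If $\delta(\mathbb EX)\ge c_k\log(e/s)$ with a sufficiently large $c_k$, then $\mathbb P[X\in A]\le s$ and the volume in question is at most $2s$. Otherwise, $\varphi=\delta_+$ satisfies $\varphi(X)\le c_k\log(e/s)+|\Lambda X|$, so that
$$\omega_\varphi(2s^2)\le c_ks^2\log(e/s).$$

Suppose $\delta(x)\le-\eta$ and $\delta(y)\ge\eta$. Then $\varphi(\frac{x+y}2)\le(\delta(y)-\eta)/2$ by convexity of $\delta$, and so $\Gamma_\varphi(x,y)\ge\eta/2$. Every other separated pair has a member with $|\delta|<\eta$. By (4) with $a=\frac14$, Markov's inequality and (9), the volume is at most
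$$\frac{2\,\omega_\varphi(2s^2)}\eta+2c_k\eta .$$
Take $\eta=s\sqrt{\log(e/s)}$. □

*Proof (Theorem 10).* Fix $j$, $s\le\frac12$ and an interval $I\subset(0,1)$ with $|I|\ge4s$. For almost all $u_1,\dots,u_{j-1}$, the conditional distribution of $(X_j,\dots,X_k)$ given these values and given $U_j\in I$ is log-concave. Indeed, its density is proportional to a section of $f$ restricted to a slab. Its inverse transform is $(t_j,\dots,t_k)$, with $u_j$ rescaled affinely from $I$ to $(0,1)$.

Apply Lemma 11 to this distribution, to the corresponding section of $A$ and to the shift $s/|I|$. Consider those $u$ for which $u_j$ and $u_j+s$ lie in the middle half of $I$ and $A$ separates $t(u)$ and $t(u+se_j)$. Their volume is at most
$$|I|\cdot c_k\frac s{|I|}\sqrt{\log(e|I|/s)}\le c_ks\sqrt{\log(e/s)} .$$

Now let $I$ run over the intervals $(0,2^{-i})$ and $(1-2^{-i},1)$ with $i\ge0$ and $2^{-i}\ge4s$. If $2s<u_j\le\frac12$, choose $i$ with $2^{-i-2}<u_j\le2^{-i-1}$. Then $s<2^{-i-2}$, and both $u_j$ and $u_j+s$ lie in the middle half of $(0,2^{-i})$. The other end of $(0,1)$ is symmetric, and the remaining $u$ have volume at most $4s$.

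There are at most $c\log(e/s)$ intervals, so $A$ separates $t(u)$ and $t(u+se_j)$ on a set of volume at most $c_ks\log^{3/2}(e/s)$. Lemma 1 gives $V(1_A\circ t)\le c_km^{-1}(\log m)^{3/2}$, and (2) completes the proof. □

## 4. Approximation of stochastic programming problems

### 4.1. One-stage problems

Consider the problem of minimizing $W(\xi)=\mathbb Eg(\xi,X)$ over a compact set $\mathcal X\subset\mathbb R^r$ of diameter $D$. Assume that each $g(\xi,\cdot)$ is $K$-Lipschitz and each $g(\cdot,x)$ is $L$-Lipschitz. Let $\dot\xi_n$ be a measurable minimizer of $C_n(g(\xi,\cdot))$. Its *expected loss*, in the terminology of [20], is $\eta(\dot\xi_n)=W(\dot\xi_n)-\min_{\mathcal X}W$. The boundedness assumption made there will not be needed.

**Theorem 12 (expected loss).** *For any grid with distortion $d$,*
$$\mathbb E\,\eta(\dot\xi_n)\le4Kd\sqrt{\frac{r\log(6n^2)}n}+\frac{4LD}{n^2}.$$
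*Hence, under the assumptions of Theorems 7 and 9, their rates hold for the expected loss with an additional factor $\sqrt{\log n}$.*

*Proof.* Put $\gamma(\xi)=C_n(g(\xi,\cdot))-W(\xi)$. This function is $2L$-Lipschitz, and $\eta(\dot\xi_n)\le2\sup|\gamma|$. The set $\mathcal X$ has a $D/n^2$-net $\mathcal N$ of at most $(3n^2)^r$ points, and $\sup|\gamma|\le\max_{\mathcal N}|\gamma|+2LD/n^2$.

Let $X_H=t(U_H)$, let $X_H'$ be independent copies, and let $\epsilon_H$ be independent random signs. By symmetrization and the maximal inequality for finitely many subgaussian variables,
$$\begin{aligned}\mathbb E\max_{\mathcal N}|\gamma|&\le\mathbb E\max_{\xi\in\mathcal N}\Big|\sum_H\epsilon_H|H|\big(g(\xi,X_H)-g(\xi,X_H')\big)\Big|\\&\le K\sqrt{2r\log(6n^2)}\ \Big(\sum_H|H|^2\,\mathbb E|X_H-X_H'|^2\Big)^{1/2}.\end{aligned}$$
The last sum is at most $2d^2/n$, because $|H|\le1/n$ and the cells refine the boxes. □

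### 4.2. Multi-stage problems

Now let $X_1,\dots,X_k$ be revealed successively. A *policy* is a vector $\xi=(\xi_0,\dots,\xi_k)$ with values in a fixed non-empty Borel set $\mathcal X$, where $\xi_j$ is a Borel function of $X_1,\dots,X_j$. Vector observations are covered by letting some decisions be trivial.

Let $g$ be Borel, let each $g(\xi,\cdot)$ be $K$-Lipschitz, and let $g(\cdot,0)$ be bounded below. Denote by $v$ the infimum of $\mathbb Eg(\xi,X)$ over all policies. We assume neither convexity nor continuity in $\xi$, so integer decisions are allowed.

A grid with intervals $I_1,\dots,I_m$ defines a scenario tree with $n=m^k$ leaves. Its nodes are the sequences $(i_1,\dots,i_j)$, and the branch $i$ always has probability $|I_i|$. The scenario at a leaf is the value of $Y$ on the corresponding box. Its $j$-th coordinate depends only on $(i_1,\dots,i_j)$, since $t$ is triangular.

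In a *tree policy*, $\xi_j$ is a function of $(i_1,\dots,i_j)$. Let $v_m$ be the infimum of $\mathbb Eg(\xi,Y)$ over tree policies. A tree policy can be carried out in the original problem, because by (1) the index $i_j$ is that of the interval containing $F_j(X_j|X_1,\dots,X_{j-1})$.

**Theorem 13 (scenario trees).** *For any grid, $|v-v_m|\le Kd$, and the true expected cost of any optimal tree policy is at most $v+2Kd$. In particular, for a log-concave density and the graded grid, both errors are at most*
$$c\sqrt k\,KR\,n^{-1/k}\ \text{ in case (A)},\qquad c\sqrt k\,K\sigma\,n^{-1/k}\log m\ \text{ in case (B)}.$$

*Proof.* For every policy,
$$|\mathbb Eg(\xi,X)-\mathbb Eg(\xi,Y)|\le K\,\mathbb E|X-Y|\le Kd, \tag{10}$$
unless both expectations are infinite. Applied to tree policies, this gives $v\le v_m+Kd$.

Conversely, describe $U_j$ by the index of its interval and its relative position $\zeta_j$ within that interval. The vector $\zeta$ is independent of the indices, and $Y$ depends only on the indices. Once $\zeta$ is fixed, any policy becomes a tree policy. Hence $\mathbb Eg(\xi,Y)\ge v_m$ for every policy, and (10) gives $v\ge v_m-Kd$.

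By (10) again, an optimal tree policy costs at most $v_m+Kd\le v+2Kd$. The rates follow from Theorem 9. □

**Remark 14.** In case (A), the bound on $|v-v_m|$ is optimal up to the factor $c\sqrt k$ among all trees with $n$ leaves chosen independently of $g$. Let $X$ be uniform on the unit cube, so that $R=\sqrt k/2$, and let $g$ be the distance of $x$ from the set of scenarios. The tree has value zero. For a small enough $c$, the $n$ balls of radius $c\sqrt k\,n^{-1/k}$ around the scenarios have total volume at most $\frac12$. Hence $v\ge cR\,n^{-1/k}$.

## 5. Conclusion

For a general density, even a continuous one bounded above and below, USS need not improve on Monte Carlo by any power of $n$. For a quasi-concave density, the inverse transform is regular in mean square, and the worst-case rate is determined by the tails. Under log-concavity, a single graded grid gives optimal rates, up to a logarithm for unbounded supports, both for Lipschitz expectations and for the optimal values of the multi-stage problems of Section 4.2.

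Our bounds count scenarios and presuppose that the conditional distribution functions and their inverses can be evaluated. We do not know whether the factor $\sqrt k$ in Theorems 7, 9 and 13, or the logarithms in Theorems 9 and 10, are necessary.

## References

[1] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *J. Complexity*, 31:502–516, 2015. Russian original 1959.

[2] K. Basu and A. B. Owen. Transformations and Hardy–Krause variation. *SIAM J. Numer. Anal.*, 54:1946–1966, 2016.

[3] V. I. Bogachev, A. V. Kolesnikov, and K. V. Medvedev. Triangular transformations of measures. *Sb. Math.*, 196:309–335, 2005.

[4] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 12:239–252, 1974.

[5] C. Borell. Convex set functions in $d$-space. *Period. Math. Hungar.*, 6:111–136, 1975.

[6] S. Corlay and G. Pagès. Functional quantization-based stratified sampling methods. *Monte Carlo Methods Appl.*, 21:1–32, 2015.

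[7] S. Dereich, T. Müller-Gronbach, and K. Ritter. Infinite-dimensional quadrature and quantization. arXiv:math/0601240, 2006.

[8] V. Dupač. Stochastic numerical methods (in Czech). *Časopis pro pěstování matematiky*, 81:55–67, 1956.

[9] R. Eldan and B. Klartag. Dimensionality and the stability of the Brunn–Minkowski inequality. *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, 13:975–1007, 2014.

[10] E. Hlawka and R. Mück. Über eine Transformation von gleichverteilten Folgen II. *Computing*, 9:127–138, 1972.

[11] A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 44:2756–2779, 2016.

[12] H. Knothe. Contributions to the theory of convex bodies. *Michigan Math. J.*, 4:39–52, 1957.

[13] A. V. Kolesnikov. On Sobolev regularity of mass transport and transportation inequalities. *Theory Probab. Appl.*, 57:243–264, 2013.

[14] A. V. Kolesnikov and M. Röckner. On continuity equations in infinite dimensions with non-Gaussian reference measure. *J. Funct. Anal.*, 266:4490–4537, 2014.

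[15] G. Ch. Pflug and A. Pichler. *Multistage Stochastic Optimization*. Springer, 2014.

[16] G. Ch. Pflug and A. Pichler. Approximation of multistage stochastic processes. arXiv:2611.35763, 2026.

[17] A. Prékopa. *Stochastic Programming*. Kluwer, 1995.

[18] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *J. Banking Finance*, 26:1443–1471, 2002.

[19] M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 23:470–472, 1952.

[20] M. Šmíd. Unit stratified sampling as a tool for approximation of stochastic optimization problems. *Bulletin of the Czech Econometric Society*, 2012.

[21] J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.*, 14:753–758, 1986.
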